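# A DIRECT PROOF THAT SYMMETRIC QUASIDEFINITE MATRICES ARE STRONGLY FACTORIZABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real matrix

$$K=\begin{bmatrix}-E&A^T\\ A&F\end{bmatrix}$$

whose blocks $E$ and $F$ are symmetric positive definite is known as *quasidefinite*. Vanderbei proved that every symmetric permutation of such a matrix can be written as $LDL^T$, with $L$ unit lower triangular and $D$ diagonal and nonsingular.

A short self-contained proof of this theorem is given. Each column of $L^{-T}$ is obtained as a nonzero solution of a homogeneous system with more unknowns than equations, and one identity shows that neither its diagonal entry nor the corresponding pivot can vanish. The argument uses no induction, determinants, principal submatrices, or Schur complements, and it quotes no factorization theorem.

**Key words.** matrix factorization, quasidefinite matrices, interior-point methods

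**AMS subject classifications.** primary 65F05; secondary 15A23, 90C05

## 1. Introduction.

Let $m,n\ge 0$, let $E\in\Re^{n\times n}$ and $F\in\Re^{m\times m}$ be symmetric positive definite, and let $A\in\Re^{m\times n}$ be arbitrary. The matrix

$$K=\begin{bmatrix}-E&A^T\\ A&F\end{bmatrix}\tag{1.1}$$

is then said to be *quasidefinite*. Vanderbei [6, Theorem 2.1] showed that $PKP^T$ has an $LDL^T$ factorization for every permutation matrix $P$. In exact arithmetic, the pivot order can therefore be chosen for sparsity alone.

The proof in [6], which is credited there to a referee, has three stages. First, $K$ is shown to be nonsingular by inverting $E$ and checking that $F+AE^{-1}A^T$ is positive definite. Next, the leading principal submatrices of $PKP^T$ are recognized as symmetric permutations of quasidefinite matrices. Finally, the proof relies on the classical criterion that a symmetric matrix with nonsingular leading principal submatrices has an $LDL^T$ factorization. The construction of the factors takes place inside that criterion.

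Gill, Saunders, and Shinnerl [4] found a second route. Reversing the sign of the first block row or column of $K$ gives an unsymmetric positive definite matrix, because the terms involving $A$ cancel from its quadratic form. One then applies the theorem that such matrices have an $LDM^T$ factorization (see Golub and Van Loan [5]) and converts the result back to symmetric form. That theorem in turn needs the leading-submatrix criterion or an induction on Schur complements. A third route is to run the induction on $K$ itself: pivot on a diagonal element, verify that the Schur complement is again quasidefinite, and assemble the factors. Properties of quasidefinite matrices are collected in [3].

Each of these routes shows that smaller matrices inherit the hypothesis, and then builds the factors from that information. The proof given here never passes to a smaller matrix. We write down the zeros that a column of $L^{-T}$ and its image under $PKP^T$ must have. These conditions are homogeneous and are one fewer than the unknowns, so they have a nonzero solution for any matrix whatever. Quasidefiniteness is used once, afterward, to show that the solution is suitable.

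The ingredients have clear precedents. The cancellation in (2.1) below is that of [4], which is the closest earlier work. The products $u_i(Bu)_i$ that occur there are familiar from Fiedler and Pták's characterization of matrices with positive principal minors [1]. Equations (2.2), and the fact that they diagonalize a symmetric form, belong to Jacobi's method as presented by Gelfand [2, §6]. That method adds an inhomogeneous normalizing equation and needs nonzero leading minors to solve the resulting square system. Our contribution is to omit the normalization and recover it from the cancellation, which makes the passage through submatrices unnecessary.

Section 2 contains the entire proof. In §3 we read off information about the pivots, §4 works through a small case, and §5 concludes.

## 2. The main result.

In the terminology of [6], a *factorization* of a nonsingular symmetric matrix $B$ is a representation $B=LDL^T$ with $L$ unit lower triangular and $D$ diagonal. A matrix $K$ is *strongly factorizable* when $PKP^T$ has a factorization for every permutation matrix $P$.

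Besides the rules for multiplying and inverting triangular matrices, we use only one general fact: $N-1$ homogeneous linear equations in $N$ unknowns have a nonzero solution.

THEOREM 2.1 (Vanderbei). *If $K$ is quasidefinite and $P$ is a permutation matrix, then $PKP^T=LDL^T$ with $L$ unit lower triangular and $D$ diagonal and nonsingular. Thus $K$ is nonsingular and strongly factorizable.*

*Proof.* Put $B=PKP^T$ and $N=n+m$. Let $s_i=-1$ if row $i$ of $B$ comes from the first block row of (1.1), and let $s_i=1$ otherwise. Given a nonzero $u\in\Re^N$, split $P^Tu$ into blocks $x\in\Re^n$ and $y\in\Re^m$. Since $P^T(Bu)=K(P^Tu)$,

$$\sum_{i=1}^N s_i\,u_i\,(Bu)_i=-x^T(-Ex+A^Ty)+y^T(Ax+Fy)=x^TEx+y^TFy>0.\tag{2.1}$$

For each $k=1,\dots,N$, choose a nonzero solution $u$ of the $N-1$ homogeneous equations

$$(Bu)_i=0\quad(i<k),\qquad\qquad u_i=0\quad(i>k).\tag{2.2}$$

Only the term $i=k$ survives in the sum (2.1), so $u_k\ne0$ and $(Bu)_k\neq0$. Scale $u$ so that $u_k=1$, and make it the $k$th column of a matrix $U$.

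Then $U$ is unit upper triangular, and $BU$ is lower triangular with nonzero diagonal entries. Hence $D=U^T(BU)$ is lower triangular with the same diagonal entries. It is also symmetric, so it is diagonal. Taking $L=U^{-T}$ gives $B=LDL^T$. □

The counting of equations does not conceal a factorization theorem, as the following matrix from [6] shows.

*Example 1.* The matrix

$$B=\begin{bmatrix}0&1\\1&2\end{bmatrix}$$

has no factorization, yet (2.2) has a nonzero solution for both values of $k$, namely $u=(1,0)^T$. For $k=1$ this solution has $(Bu)_k=0$, and for $k=2$ it has $u_k=0$. These are the two ways in which the construction can fail, and (2.1) excludes both at once.

## 3. Application to interior-point methods.

In the quasidefinite system that an interior-point method for linear programming solves at each iteration [6, (3.3)], the blocks $E$ and $F$ are diagonal. Implementations make use of the known fact that the signs of the pivots can be predicted before factoring (see, e.g., [7]). Identity (2.1) yields this fact, together with a lower bound on the pivots. We keep the notation $B$ and $s_i$ from the proof above.

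THEOREM 3.1. *Let $K$ be quasidefinite and let $B=PKP^T=LDL^T$ be a factorization. Then $D_{kk}$ has the sign $s_k$ for every $k$. If $E$ and $F$ are diagonal, then also $|D_{kk}|\ge|B_{kk}|$.*

*Proof.* Let $u$ be the $k$th column of $L^{-T}$. Since $BL^{-T}=LD$, this vector satisfies (2.2), with $u_k=1$ and $(Bu)_k=D_{kk}$. Thus (2.1) reads

$$s_kD_{kk}=x^TEx+y^TFy>0.\tag{3.1}$$

When $E$ and $F$ are diagonal, the middle expression equals $\sum_i|B_{ii}|\,u_i^2$, which is at least $|B_{kk}|$. □

Theorems 2.1 and 3.1 concern exact arithmetic. For the effect of rounding errors, see [4].

## 4. An example.

Take $E=I_2$, $F=[\,1\,]$, and $A=[\,1\;\;2\,]$, and interchange the last two rows and columns of $K$ so that the blocks are interleaved. Then

$$B=\begin{bmatrix}-1&1&0\\1&1&2\\0&2&-1\end{bmatrix},\qquad s=(-1,1,-1).$$

The columns of $U$ can be found independently of one another. For $k=3$, system (2.2) is

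$$-u_1+u_2=0,\qquad u_1+u_2+2u_3=0,$$

with scaled solution $(-1,-1,1)^T$. Treating $k=1$ and $k=2$ in the same way, we obtain

$$U=\begin{bmatrix}1&1&-1\\0&1&-1\\0&0&1\end{bmatrix},\qquad BU=\begin{bmatrix}-1&0&0\\1&2&0\\0&2&-3\end{bmatrix},\qquad L=U^{-T}=\begin{bmatrix}1&0&0\\-1&1&0\\0&1&1\end{bmatrix},$$

and $D=\operatorname{diag}(-1,2,-3)$. As (3.1) requires when $E$ and $F$ are identity matrices, the absolute values of the pivots are the squared lengths of the columns of $U$.

## 5. Conclusions.

Strong factorizability follows from the identity (2.1) and a count of the equations (2.2). The separate proof of nonsingularity, the inheritance of the hypothesis by submatrices or Schur complements, and the general existence theorem for triangular factorizations all drop out. No generality is lost: $A$ and $P$ are arbitrary, $E$ and $F$ are any symmetric positive definite matrices, and either block may be empty.
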